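# Couplings and bounds for the k-clique problem in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-clique is a set of nodes at pairwise distance at most $k$. The maximum size of a $k$-clique bounds the optimum of the $k$-club problem, and the pairs at distance greater than $k$ give the packing constraints of both problems. We study these objects in the random graph $G(n,p)$, for fixed $k\ge2$, with $d=np\ge n^{\delta}$ and $d^k/n=(c+o(1))\log n$. Put $q=e^{-d^k/n}$ and $r=\lfloor k/2\rfloor$. For $c>1-1/k$ the packing constraints can be sandwiched between binomial random graphs of densities $(1\pm\varepsilon)q$. For $0<c<1-1/k$ this is impossible. For $c<r/k$ the $k$-clique number is asymptotic to $d^r$ if $k$ is even, and to $\omega(G)d^r$ if $k$ is odd. For $c>r/k$ and $nq\to\infty$ it is asymptotic to $2\log(nq)/q$. Consequently, for $k=2$ and $0<c<1$, the 2-clique number is smaller by a power of $n$ than the LP bounds of Carvalho and Almeida.

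*Keywords:* Combinatorial optimization; Random graphs; $k$-clique problem; $k$-club problem; Graph powers

## 1. Introduction

In an undirected graph $G=(V,E)$, write $\mathrm{dist}(u,v)$ for the length of a shortest path between $u$ and $v$, and $B_i(v)$ for the set of nodes within distance $i$ of $v$. A set of nodes is a *$k$-clique* if its members are pairwise within distance $k$ in $G$. It is a *$k$-club* if this holds in the subgraph that it induces. The maximum size of a $k$-clique, $\omega_k(G)$, is the clique number of the $k$th power of $G$. The pairs at distance greater than $k$ form a graph $H$, which will be called the *packing graph*. Each of its edges $uv$ gives a packing constraint $x_u+x_v\le1$, and its independent sets are the $k$-cliques.

Both notions were introduced to describe cohesive groups in social networks, Luce (1950), Mokken (1979). They were later applied to protein interaction data, Balasundaram et al. (2005).

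Algorithms for these problems are commonly tested on random graphs. Bourjolly et al. (2000) observed that a largest star tends to be an optimal 2-club at low density. Carvalho and Almeida (2011) strengthened the LP relaxation of the 2-club problem, but a large gap remained at intermediate densities. They suspected the upper bound and tried the 2-clique number instead. It never improved on their LP bound. This raises two questions: what do the packing constraints of a random instance look like, and how large is its $k$-clique number?

Bollobás (1981) showed that the number of edges of $H$ is asymptotically Poisson when its mean is bounded. Frieze et al. (2026) studied the maximum degree and chromatic number of powers of $G(n,p)$, at densities up to $np\le n^{1/k-\Omega(1)}$. For $k=2$, the closest work concerns intersecting families in random hypergraphs, whose edges play the role of neighbourhoods, Balogh et al. (2009), Gauy et al. (2017). In particular, Hamm and Kahn (2019) analysed the competition between stars and unstructured families in the range corresponding to $c<1/4$. Sandwich couplings originate with Kim and Vu (2004). Prévost et al. (2023) found a threshold for such a coupling for the late points of a random walk.

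In this paper we treat both questions for every fixed $k\ge2$, under the assumptions of the abstract. Theorem 1 shows that $c=1-1/k$ is the threshold for replacing $H$ by a binomial random graph. To first order in the exponent, this is the point at which $H$ becomes sparser than $G$. Theorem 2 gives $\omega_k(G)$ up to a factor $1+o(1)$ when $c\ne r/k$ and $nq\to\infty$. For $k\ge3$, the binomial formula for $\omega_k(G)$ thus holds on a whole interval in which no sandwich exists. Section 4 returns to the LP bounds.

## 2. Packing constraints of random graphs

Throughout, $k\ge2$, $\delta>0$ and $c\ge0$ are fixed, $G=G(n,p)$, $r=\lfloor k/2\rfloor$, $L=\log n$, and

$$d=np\ge n^\delta,\qquad \Lambda=d^k/n=(c+o(1))L,\qquad q=e^{-\Lambda},\qquad N=d^{k-1}. \tag{1}$$

Thus $pN=\Lambda$ and $q=n^{-c+o(1)}$. Also $d\le n^{1/k+o(1)}$, with equality if $c>0$. An event holds *whp* if its probability is $1-o(1)$. It holds *with overwhelming probability* (*wop*) if its probability is $1-O(n^{-A})$ for every fixed $A$. We always take $n$ large. For the inequalities of Chernoff, Hoeffding, Harris and Janson, see Janson et al. (2000).

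### 2.1. Typical properties

**Proposition 1.** *Statements (a) and (b) hold uniformly in $t\in[0,p]$.*

(a) *Wop in $G(n,t)$, for every set $X$ of one or two nodes and every $i\le k-1$, the number of nodes at distance exactly $i$ from $X$ is $|X|(nt)^i+O(d^{i-1/3})$. Hence $|B_i(u)\cap B_i(v)|=O(d^{i-1/3})$ for $u\neq v$.*

(b) *For fixed $j$, any $j$ distinct pairs are all at distance greater than $k$ in $G(n,t)$ with probability at most $(1+o(1))q_t^j$, where $q_t=\exp(-n^{k-1}t^k)$.*

(c) *Whp any two nodes of $G$ are joined by at most $L^{O(1)}$ paths of length at most $k$.*

(d) *Whp every set of $y$ nodes of $G$ spans at most $3y(yp+L)$ edges, and at most $(\frac{k}{k-1}+\frac1{k^2})y$ edges if $y\le e^{\sqrt L}$.*

**Proof.** (a) Use breadth-first search. If level $i\le k-2$ has $y=O(d^i)$ nodes, the size of the next level is binomial with mean $nty(1-O(L/d))$. Wop it is within $Ld^{(i+1)/2}$ of this mean. Induction gives the first claim, and inclusion–exclusion gives the second.

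(b) Consider the paths of length $k$ that join one of the pairs and whose interiors avoid all the pairs. Their expected number is $jn^{k-1}t^k-o(1)$. Two distinct paths that share $m\ge1$ edges share at least $m$ interior nodes. The expected number of overlapping pairs of paths is therefore $O(L^2/d)=o(1)$. Apply Janson's inequality.

(c) The expected number of such paths between two given nodes is $O(L)$. So $j$ internally disjoint ones exist with probability at most $O(L)^j/j!$. Wop, for every pair, some set of at most $kL^2$ nodes therefore meets the interior of every such path of length at least 2. The maximum number $f(i)$ of paths of length at most $i$ between two nodes then satisfies $f(i)\le1+kL^2f(i-1)^2$ for $2\le i\le k$.

(d) A given set violates the first bound with probability at most $2^{-3yL}$. It violates the second with probability at most $(y^2p)^{(k/(k-1)+1/k^2)y}\le n^{-(1+\Omega(1))y}$. Sum over all sets. □

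### 2.2. A comparison inequality

When edges are added to a graph, its packing constraints disappear in batches. We shall compensate by retaining a growing fraction of those that survive. Proposition 2 gives conditions under which the retained set grows or shrinks in distribution.

Let $U$ and $\Gamma$ be finite sets. Let $R\mapsto H(R)$ be a decreasing map from subsets of $U$ to subsets of $\Gamma$, with $H(\emptyset)=\Gamma$. Given $R$, put

$$D_e=H(R)\setminus H(R\cup\{e\}),\qquad K_g=\{e\in U: g\in D_e\}.$$

Let $p\le1/2$, let $\rho\ge0$ be continuous on $[0,p]$, and suppose that

$$a(t)=a_0\exp\left(\int_0^t\frac{\rho(x)}{1-x}\,dx\right)\in(0,1].$$

Let $R_t$ contain each element of $U$ independently with probability $t$. Let $T_t$ retain each element of $H(R_t)$ independently with probability $a(t)$. For an increasing family $\mathcal A$ of subsets of $\Gamma$, put $\varphi(t)=P(T_t\in\mathcal A)$.

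**Proposition 2.** (i) *Suppose that $a(p)<1$ and that, for each $t$, with probability at least $1-\beta$,*

$$\sum_{e\in K_g}(1-a(t))^{1-|D_e|}\le\rho(t)\quad\text{for all } g\in H(R_t). \tag{2}$$

*Then $\varphi(p)\ge\varphi(0)-\beta|U|$.*

(ii) *Suppose that, for each $t$, with probability at least $1-\beta$,*

$$|\{e: T_t\cap D_e=\{g\}\}|\ge\rho(t)\quad\text{for all } g\in T_t. \tag{3}$$

*Then $\varphi(p)\le\varphi(0)+\beta|\Gamma|\log(a(p)/a_0)$.*

**Proof.** Let $f$ be the indicator of $\mathcal A$ and write $T=T_t$. Put $I_g=f(T)-f(T\setminus\{g\})$ and $J_e=f(T)-f(T\setminus D_e)$. Both take values in $\{0,1\}$. Differentiating the two product measures (Russo's formula) gives

$$(1-t)\varphi'(t)=E\Big[\rho(t)\sum_gI_g-\sum_eJ_e\Big]. \tag{4}$$

(i) Condition on $R_t$ and write $D_e=\{g_1,\dots,g_m\}$. Removing these elements one at a time gives

$$EJ_e=\sum_{i}E[I_{g_i}\mid g_1,\dots,g_{i-1}\notin T]\le(1-a)^{1-m}\sum_iEI_{g_i}.$$

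Hence the conditional expectation of the bracket in (4) is nonnegative when (2) holds. It is always at least $-|U|$. Integrate over $t$.

(ii) If $T\cap D_e=\{g\}$, then $J_e=I_g$. Hence the bracket is nonpositive when (3) holds. It is always at most $\rho(t)|\Gamma|$. Integrate again. □

If $a\le1-\varepsilon/2$, the mean value theorem gives $(1-a)^{1-m}\le1+(2a/\varepsilon)(m-1)e^{2am/\varepsilon}$ for $m\ge1$. The left side of (2) is then at most

$$|K_g|+\frac2\varepsilon\exp\Big(\frac2\varepsilon\max_e a|D_e|\Big)\;a\!\!\sum_{h\in H(R_t)\setminus\{g\}}\!\!|K_g\cap K_h|. \tag{5}$$

### 2.3. Binomial approximation

**Theorem 1.** *Assume (1) and fix $\varepsilon\in(0,1)$.*

(a) *If $c>1-1/k$, there is a coupling under which whp*

$$G(n,(1-\varepsilon)q)\subseteq H\subseteq G(n,(1+\varepsilon)q).$$

(b) *If $0<c<1-1/k$, then under every coupling each of the inclusions $G(n,\varepsilon q)\subseteq H$ and $H\subseteq G(n,q/\varepsilon)$ fails whp.*

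**Proof.** (a) Choose $\gamma\in(0,1/(3k))$ with $qN\le n^{-\gamma}$. Let both $U$ and $\Gamma$ be the set of pairs of nodes, and let $H(R)$ be the packing graph of $(V,R)$. Write $H_t=H(R_t)$.

For pairs $g=uv$ and $e$, write $g\sim e$ if the ends of $e$ can be labelled $x,y$ so that $\mathrm{dist}(u,x)+\mathrm{dist}(v,y)\le k-1$ in $R_t$. This relation is symmetric, and it is preserved when edges are added. For $g\in H_t$ we have $K_g=\{e:e\sim g\}$. Let $w_{gh}$ count the pairs related to both $g$ and $h$.

By Proposition 1(a), wop every pair is related to $O(N)$ pairs, and

$$\big||K_g|-k(nt)^{k-1}\big|\le Nn^{-\gamma}\quad(g\in H_t),\qquad w_{gh}\le Nn^{-\gamma}\quad(g\ne h). \tag{6}$$

For the first estimate, count the ordered pairs $(x,y)$ by their distances from $u$ and $v$. Since $\mathrm{dist}(u,v)>k$, we have $x\ne y$, and no pair is counted in both orders.

For the second, a pair $xy$ related to $g$ and $h$ satisfies $x\in B_i(u)\cap B_j(u')$ and $y\in B_{k-1-i}(v)\cap B_{k-1-j}(v')$, for some $i,j$ and some labelling $h=u'v'$. If $i\neq j$ there are $O(N/d)$ choices. If $i=j$ there are $O(Nd^{-1/3})$ choices, because $(u,v)\ne(u',v')$.

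*Claim.* Let $a(t)q_t\le2q$. Let $z_h\in[0,1]$ be increasing functions of $R_t$ such that $q\sum_hz_h=O(n^{-\gamma/2})$ wop. Then wop both $a\sum_{h\in H_t}z_h$ and $\sum_{h\in T_t}z_h$ are at most $\sqrt L$.

To prove this, fix $j$. Each of the two quantities is a sum of terms in $[0,1]$. If it exceeds $\sqrt L$, the sum of the products of $j$ distinct terms is at least 1. By Harris' inequality and Proposition 1(b), the latter sum has expectation at most

$$2(aq_t)^j\,E\Big(\sum_hz_h\Big)^j=O(n^{-\gamma j/2}).$$

As $j$ is arbitrary, the claim follows.

Apply the claim for each $e$, with $z_h$ the indicator of $h\sim e$. Apply it also for each $g$, with $z_g=0$ and $z_h=\min\{1,w_{gh}n^{\gamma/2}/N\}$ for $h\neq g$. This is allowed because $\sum_hw_{gh}=O(N^2)$ wop. Together with (6), it shows that wop, for all $e$ and $g$,

$$a|D_e|\le\sqrt L,\qquad \max\Big\{a\sum_{h\in H_t\setminus\{g\}}w_{gh},\ \sum_{h\in T_t\setminus\{g\}}w_{gh}\Big\}\le\sqrt L\,Nn^{-\gamma/2}. \tag{7}$$

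Now put $\rho_\pm(t)=\max\{0,\,k(nt)^{k-1}\pm Nn^{-\gamma/3}\}$. Both choices give $a(t)=(1+o(1))a_0/q_t$.

First take $\rho_+$ and $a_0=(1-\varepsilon)q$. Then $a(p)\le1-\varepsilon/2$, and (5)–(7) imply (2) wop. Next take $\rho_-$ and choose $a_0=(1+o(1))q$ so that $a(p)=1$. The left side of (3) is at least $|K_g|-\sum_{h\in T_t\setminus\{g\}}w_{gh}$, so (3) holds wop.

In both cases $T_0=G(n,a_0)$. In the first $T_p\subseteq H$, and in the second $T_p=H$. Uniformly over increasing families $\mathcal A$, Proposition 2 therefore gives

$$P(G(n,(1-\varepsilon)q)\in\mathcal A)-o(1)\le P(H\in\mathcal A)\le P(G(n,(1+\varepsilon)q)\in\mathcal A)+o(1).$$

If random subsets $X,Y$ of a finite set satisfy $P(X\in\mathcal A)\le P(Y\in\mathcal A)+\eta$ for all increasing $\mathcal A$, they can be coupled with $P(X\subseteq Y)\ge1-\eta$. This is the max-flow min-cut form of the theorem of Strassen (1965). Apply it twice and glue the two couplings along $H$.

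(b) By Harris' inequality, a pair belongs to $H$ with probability at least $\prod_{i\le k}(1-p^i)^{n^{i-1}}=(1-o(1))q$. Proposition 1(b) and Chebyshev's inequality then show that whp $H$ has between $qn^2/4$ and $qn^2$ edges. Also, whp $G$ has at most $n^2p$ edges. Hence whp $H$ belongs to a fixed list of at most $\exp(n^{1+1/k+o(1)})$ graphs, each with a number of edges in that range.

For a fixed graph on this list, either inclusion has probability at most $\exp(-\Omega(qn^2))$. Since $2-c>1+1/k$, a union bound finishes the proof. □

## 3. The k-clique number

Two nodes will be called *close* if their distance is at most $k-2r$. Let $b$ be the maximum size of a set of pairwise close nodes. Thus $b=1$ for even $k$, and $b$ is the ordinary clique number $\omega(G)$ for odd $k$. By Proposition 1(d), whp $b\le4$.

**Theorem 2.** *Assume (1).*

(a) *If $c<r/k$, then whp $\omega_k(G)=(1+o(1))\,b\,d^r$.*

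(b) *If $c>r/k$ and $nq\to\infty$, then whp $\omega_k(G)=(2+o(1))\log(nq)/q$.*

Since $\omega_k$ is monotone under the addition of edges, it follows that whp $\omega_k(G)=n^{r/k+o(1)}$ for $c=r/k$.

Frieze (1990) proved that the independence number of $G(n,q)$ is whp $(2+o(1))\log(nq)/q$ when $q\to0$ and $nq\to\infty$. For $c>1-1/k$, part (b) follows from this and Theorem 1. In the remainder of the section, $c\le1-1/k$.

### 3.1. Adding one node

To join a $k$-clique, a node needs a neighbour within distance $k-1$ of each member. Proposition 3 bounds the probability of events of this type.

Put $N^+=\lceil N+Nd^{-1/4}\rceil$. Subsets $A_1,\dots,A_m$ of $V$, with $m\le n$, will be called *regular* if $|A_i|\le N^+$ and $|A_i\cap A_j|\le Nd^{-1/4}$ for $i\ne j$. To *pad* them is to enlarge each to size $N^+$ with new elements of its own.

Let $R_t$ be a $t$-random subset of the enlarged ground set, with $t\le p$. Any $j\le L^2$ given padded sets are all missed by $R_t$ with probability at most

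$$(1-t)^{jN^+-j^2Nd^{-1/4}}\le2(1-t)^{jN^+}. \tag{8}$$

For $t=p$ this is at most $2q^j$.

**Proposition 3.** *For $\varepsilon\in(0,1)$ and $C>0$, every sufficiently small fixed $\theta>0$ has the following property. Let $0<\kappa\le(1-\varepsilon)q$ and $\kappa m\le CL$. Let $A_1,\dots,A_m$ be regular, with no node in more than $\theta L/\kappa$ of them. Then the number $Z$ of padded sets missed by $R_p$ satisfies*

$$E(\varepsilon/2)^Z\le2e^{-\kappa m}.$$

*In particular, $R_p$ meets every $A_i$ with probability at most $2e^{-\kappa m}$.*

**Proof.** Use Proposition 2(i), with $H(R)$ the set of indices of the padded sets missed by $R$. The ground set has at most $n^2$ elements. Take $a_0=\kappa$ and $\rho=N^++Nd^{-1/8}$. Then $a(p)\le1-\varepsilon/2$ and $a(t)(1-t)^{N^+}\le2\kappa$.

Suppose that $X$ sets are missed out of a given subfamily of $y$ sets. By (8) and Markov's inequality for the $j$th factorial moment,

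$$P(aX\ge2j)\le2(2\kappa y/j)^j\qquad(1\le j\le L^2).$$

With $y=m$ and $j=\lfloor L^2\rfloor$, this gives $a|H(R_t)|\le2L^2$ wop.

Next take the sets that contain a given element $e$, and $j=\lceil\eta L\rceil$ with $\eta=\varepsilon\delta/50$. Then $\exp(2a|D_e|/\varepsilon)\le d^{1/10}$, except with probability at most $2(2\theta/\eta)^{\eta L}$. For small $\theta$ this probability is below $n^{-C-6}$.

When all these bounds hold, (5) is at most $N^++O(L^2d^{1/10}Nd^{-1/4})\le\rho$. Let $\mathcal A$ be the family of nonempty sets. Proposition 2 gives

$$E(\varepsilon/2)^Z\le P(T_p=\emptyset)\le(1-\kappa)^m+n^{-C}\le2e^{-\kappa m}.\qquad\square$$

### 3.2. Lower bounds

The balls of radius $r$ around $b$ pairwise close nodes form a $k$-clique. By Proposition 1(a), whp it has $(1+o(1))bd^r$ nodes. This is the lower bound in Theorem 2(a).

The next proposition gives the lower bound in part (b). Its last step adapts the planting argument of Mossel et al. (2022).

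**Proposition 4.** *If $0<c<1$, then whp $\omega_k(G)\ge(2-o(1))\log(nq)/q$.*

**Proof.** Fix a small $\varepsilon>0$. Set aside $s=\lfloor2(1-3\varepsilon)\log(nq)/q\rfloor$ disjoint blocks of $\ell=\lfloor(nq)^{1-\varepsilon}\rfloor$ nodes each. The set $U$ of remaining nodes has size $n(1-n^{-\Omega(1)})$.

The *label* of a block node is its set $R$ of neighbours in $U$. Let $A(R)$ be the set of nodes within distance $k-2$ of $R$ in $G[U]$. Labels $R,R'$ are *linked* if $R'\cap A(R)\ne\emptyset$. This relation is symmetric, and nodes with linked labels are within distance $k$.

Call two labels *compatible* if their sets $A(\cdot)$ are regular and each has at least $(1-L^{-2})N$ elements. Apply Proposition 1(a) to $U$ together with one or two further nodes. By Markov's inequality, whp $G[U]$ is such that two independent labels are incompatible with probability $\beta=n^{-\omega(1)}$, and its balls of radius $k-2$ have $O(d^{k-2})$ nodes. Fix such a $G[U]$.

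A label is *typical* if a random label is incompatible with it with probability at most $\sqrt\beta$. A random label is typical with probability at least $1-\sqrt\beta$.

Put $\eta=\min\{\varepsilon^2/2,1/(20k)\}$ and $\kappa=(1-\eta)q$. Take $\theta\le1/(20k)$ from Proposition 3, with parameters $\eta$ and $C=2$. A sequence of labels is *admissible* if:

- its members are typical, pairwise compatible and pairwise linked;
- no node lies in more than $\theta L/\kappa$ of their sets $A(\cdot)$.

*Step 1: the probability of admissibility.* Fix an admissible sequence of length $i<s$. By Harris' inequality and Proposition 3, the probability $P_i$ that a new label $R$ is linked to all its members satisfies

$$n^{-3}\le e^{-(1+\eta)qi}\le P_i\le2e^{-\kappa i}. \tag{9}$$

Given that a node $y$ belongs to $R$, this probability is at most $2e^{-\kappa i+\theta L}$. This follows from Proposition 3 for the sets that avoid $y$. So, conditionally on $R$ being linked to all the members, a given node lies in $A(R)$ with probability at most

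$$O(d^{k-2})\,p\,e^{2\eta qs+\theta L}\le n^{-1/(2k)}.$$

Draw $s$ labels in turn, each conditioned on being linked to the earlier ones, and stop if the sequence becomes inadmissible. An atypical or incompatible label appears with probability $O(s^2n^3\sqrt\beta)$. Since $\theta L/\kappa\ge\theta s/2$, some node lies in too many sets with probability at most $n2^sn^{-\theta s/(4k)}$. So the procedure succeeds whp. By (9), $s$ independent labels are therefore admissible with probability

$$\pi\ge\tfrac12e^{-(1+\eta)qs^2/2}.$$

*Step 2: marginals.* Let $\nu$ be the indicator of admissibility divided by $\pi$. It is a density with respect to the law of $s$ independent labels. Let $\nu_I$ be its marginal on a set $I$ of $i\ge\varepsilon s$ coordinates. Revealing the other coordinates in turn and using (9) gives

$$\nu_I\le\pi^{-1}\prod_{j=i}^{s-1}2e^{-\kappa j}\le e^{qi^2/2+\eta qs^2+O(s)}\le(nq)^{(1-2\varepsilon)i}e^{O(s)}.$$

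Therefore

$$\xi:=\sum_{|I|\ge\varepsilon s}\ell^{-|I|}\sup\nu_I\le(nq)^{-\varepsilon^2s}e^{O(s)}=o(1).$$

*Step 3: planting.* Choose a uniform random transversal $\sigma$ of the blocks, and replace its labels by a sample from $\nu$. The resulting labelling $Y$ has density $\Phi(Y)=\ell^{-s}\sum_\tau\nu(Y_\tau)$ with respect to the original labelling, where $\tau$ runs over all transversals. Hence $P(\Phi(Y)\le\sqrt\xi)\le\sqrt\xi$.

The transversals that share at least $\varepsilon s$ nodes with $\sigma$ contribute at most $\xi$ to $E\Phi(Y)$. By Markov's inequality, whp their contribution to $\Phi(Y)$ is at most $\sqrt\xi$. So whp some transversal with admissible labels shares fewer than $\varepsilon s$ nodes with $\sigma$. Its other nodes carry their original labels. They form a $k$-clique of $G$ with at least $(1-\varepsilon)s$ nodes. □

### 3.3. Hubs

Proposition 3 does not apply when some node is within distance $k-1$ of a large part of the $k$-clique. The next result will show that almost all the paths created by such nodes pass through a few *hubs*.

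**Proposition 5.** *Let $G$ have the property in Proposition 1(d), and let $S$ be a set of $s$ nodes. For some ordered pairs $(v,u)$ in $S$, let $P(v,u)$ be a path from $v$ to $u$ of length between $2$ and $k$. Suppose that, for each $v$, the paths $P(v,\cdot)$ use at most $J=L^{O(1)}$ first edges. Then some set of $L^{O(1)}$ nodes meets all but $O(s^2/L)$ of the paths.*

**Proof.** Put $\ell=\lceil JL\rceil$, $\eta=1/(8\ell)$ and $\zeta=(\eta/L)^2$. A hub is a node that lies on at least $\zeta s^2$ paths. There are at most $(k+1)/\zeta$ hubs.

Draw $v_1,\dots,v_\ell,u_1,\dots,u_\ell$ independently and uniformly from $S$. Let $Q$ consist of the $u_j$ and the second nodes of the paths $P(v_i,u_j)$, so that $|Q|\le2J\ell$. Starting from $Q$, add these paths one at a time, without their first edges, to form a graph $W$.

A path that brings $y\ge1$ new nodes brings at least $y+1$ new edges, and $y\le k-2$. Hence

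$$|V(W)|\le|Q|+\tfrac{k-2}{k-1}|E(W)|.$$

Since $(\frac k{k-1}+\frac1{k^2})\frac{k-2}{k-1}<1$, Proposition 1(d) gives $|E(W)|=O(J\ell)$. The first edges add at most $J\ell$ more. By symmetry, with probability only $O(J/\ell)=O(1/L)$ does $P(v_1,u_1)$ exist and have an edge that lies on no $P(v_i,u_j)$ with $(i,j)\neq(1,1)$.

Let $X_v$ consist of $v$ and the nodes lying on at least $\eta s$ paths $P(v,\cdot)$. Define $Y_u$ likewise from $u$ and the paths $P(\cdot,u)$. These sets have $O(1/\eta)$ elements.

Suppose that $P(v,u)$ has no hub, and has an edge that is contained neither in $X_v$ nor in $Y_u$. Given $(v_1,u_1)=(v,u)$, this edge lies on another sampled path with probability at most $2\ell\eta+\ell^2\zeta\le1/2$. So there are $O(s^2/L)$ such pairs $(v,u)$.

On every other path without a hub, the last node that belongs to $X_v$ also belongs to $Y_u$. Let $\alpha_z$ and $\beta_z$ be the proportions of the sets $X_v$ and $Y_u$, respectively, that contain $z$. The number of these paths is at most

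$$s^2\sum_z\min\{\alpha_z\beta_z,\zeta\}\le s^2\sqrt\zeta\sum_z\frac{\alpha_z+\beta_z}2=O(s^2/L).\qquad\square$$

A node $z$ *covers* a pair $uv$ if $\mathrm{dist}(u,z)+\mathrm{dist}(z,v)\le k$. An *inner path* of a set $S$ is a path of length at most $k$ with both ends and at least one interior node in $S$. Given $\gamma>0$, a set $S$ of size $s$ will be called *thin* if every subgraph of $G$ with at most $sL$ edges contains at most $sn^{-\gamma}/q$ inner paths of $S$.

**Proposition 6.** *Fix $\varepsilon\in(0,1)$ and $\gamma,C>0$. Let $s=s(n)$ and $\kappa=\kappa(n)>0$ satisfy*

$$n^\gamma\le s=o(n),\qquad qs\Big(\frac1d+\frac sn\Big)\le n^{-2\gamma},\qquad \kappa\le(1-\varepsilon)q,\qquad \kappa s\le CL.$$

*Then whp, for every thin $k$-clique $S$ of size $s$, some set of $L^{O(1)}$ nodes covers all but*

$$(1+\varepsilon)\,s\log(n/s)/\kappa+o(s^2)$$

*of the pairs of $S$.*

**Proof.** Fix a set $S$ of size $s$, and take $\theta$ from Proposition 3. For $u\in S$, let $A_u$ be the set of nodes outside $S$ that are reached from $u$ by a path of length at most $k-1$ with no other node in $S$.

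*Step 1: exposure.* Reveal $G[S]$ and $G[V\setminus S]$. Then process the nodes $v\in S$ in a fixed order. When $v$ is reached, the sets $A_u$ of the earlier nodes are known. Stop if they are not regular. This never happens when $G$ has the property in Proposition 1(a).

A node is *heavy* if it lies in more than $\theta L/\kappa$ of these sets. Reveal the edges from $v$ to the heavy nodes. For an earlier $u$, call the pair $uv$ *heavy* if one of these edges ends in $A_u$. Call it *free* if it is neither heavy nor an edge of $G$.

For the $m_v$ free pairs, delete the heavy nodes from the sets $A_u$ and pad the results. Reveal the remaining edges at $v$, and select each padding element independently with probability $p$. If $Z_v$ padded sets are missed, put $\min\{Z_v,\lfloor L^2\rfloor\}$ of the corresponding pairs into a set $F$. Every path of length at most $k$ that joins a pair of $F$ is an inner path.

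By Proposition 3, the conditional expectation of $(\varepsilon/2)^{\min\{Z_v,\lfloor L^2\rfloor\}}$ is at most $3e^{-\kappa m_v}$. With $m=\sum_vm_v$, it follows that

$$E\big[(\varepsilon/2)^{|F|}e^{\kappa m}\big]\le3^s.$$

Put $M=\lceil3s/\gamma\rceil$. Markov's inequality gives

$$P\big(|F|<M,\ \kappa m\ge(1+\varepsilon)s\log(n/s)\big)\le e^{O(s)}(s/n)^{(1+\varepsilon)s}. \tag{10}$$

*Step 2: inner paths.* Call a graph $W$ on $V$ *allowed* if it has at most $sL$ edges, maximum degree at most $2d$, and at most $sn^{-\gamma}/q$ inner paths. We claim that, for an allowed $W$,

$$\sum_Pp^{|E(P)\setminus E(W)|}\le2sn^{-\gamma}/q, \tag{11}$$

where $P$ runs over the inner paths in the complete graph on $V$.

The paths contained in $W$ contribute at most half of this bound. A path with $j\ge1$ edges outside $W$ is split by them into $j+1$ segments. A segment with $i$ edges can be chosen in at most $sd^i$ ways if it is an end segment, and in at most $nd^i$ ways otherwise. These estimates give a total weight of $O(s^2n^{j-1}d^{k-j}p^j)=O(s^2L)$.

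One of the estimates can always be improved. A segment with $i\ge1$ edges has at most $2sL(2d)^{i-1}$ choices, which saves a factor $O(L/d)$. If all segments are single nodes, an interior one lies in $S$, which saves a factor $s/n$. The total is thus $O(s^2L^2(1/d+s/n))$, and (11) follows.

Suppose that $S$ is a thin $k$-clique, that $G$ has maximum degree at most $2d$, and that $|F|\ge M$. Then $G$ contains at least $M!$ sequences of $M$ inner paths that join distinct pairs of $F$ and whose partial unions are all allowed.

Fix a candidate sequence and condition on the presence of its edges. Its pairs can all belong to $F$ only if at most $L^2$ of them have the same later node. Applying (8) at each step of the exposure, they all belong to $F$ with probability at most $(2q)^M$. The forced edges do not affect this bound, since they can only prevent a set from being missed.

Summing over the paths one at a time with (11), the situation described has probability at most

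$$(4sn^{-\gamma})^M/M!\le e^{O(s)}n^{-3s}. \tag{12}$$

*Step 3: conclusion.* Both (10) and (12) are $o(1/\binom ns)$. Hence whp every thin $k$-clique of size $s$ has at most $(1+\varepsilon)s\log(n/s)/\kappa$ free pairs. By Proposition 1(d) it spans $o(s^2)$ edges.

Each heavy neighbour of $v$ gives more than $\theta L/\kappa\ge\theta s/C$ paths of length at most $k$ from $v$ to $S$. By Proposition 1(c), $v$ has at most $L^{O(1)}$ heavy neighbours. For each heavy pair, choose a path of length at most $k$ that leaves its later node through a heavy neighbour. Proposition 5 now completes the proof. □

### 3.4. Upper bounds

**Proof of the upper bound in Theorem 2(b).** Here $r/k<c\le1-1/k$. Fix a small $\varepsilon>0$, and put

$$\kappa=(1-\varepsilon)q,\qquad s=\lceil(2+10\varepsilon)\log(nq)/q\rceil=n^{c+o(1)}.$$

For small $\gamma$, the hypotheses of Proposition 6 hold and $qd^r\le n^{-2\gamma}$.

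We check that whp every set of size $s$ is thin, using an orientation argument of Pineda-Villavicencio and Wood (2015). Let $W\subseteq G$ have at most $sL$ edges and no isolated nodes. Since $sp\le n^{o(1)}$, Proposition 1(d) shows that every subgraph of $W$ has a node of degree at most $n^{o(1)}$. So $W$ can be oriented with outdegrees at most $n^{o(1)}$.

A path of length at most $k$, read from a suitable end, has at most $r$ backward edges. Hence $W$ contains at most $sd^rn^{o(1)}\le sn^{-\gamma}/q$ such paths, as required.

Suppose that $S$ is a $k$-clique of size $s$. A pair covered by a hub $z$ has an end in $B_r(z)$, so the hubs cover at most $L^{O(1)}d^rs=o(s^2)$ pairs. Proposition 6 then gives

$$\binom s2\le\frac{1+\varepsilon}{(1-\varepsilon)(2+10\varepsilon)}s^2+o(s^2),$$

which is false. □

**Proof of the upper bound in Theorem 2(a).** Choose $\gamma>0$ with $d\ge n^{5\gamma}$ and $qd^r\ge n^{5\gamma}$. Fix $\varepsilon>0$, and then a sufficiently small $\xi>0$. Put $s=\lceil n^\gamma/q\rceil$ and $\kappa=L/(\xi s)$. Proposition 6 applies, with $1/2$ in place of $\varepsilon$ and $C=1/\xi$. So whp every thin $k$-clique of size $s$ has $L^{O(1)}$ hubs that cover all but $2\xi s^2$ of its pairs.

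The following sets will be called *small*:

- $B_{r-1}(z)$;
- $B_r(z)\cap B_r(z')$, for $z\ne z'$;
- $B_{k-r}(z)\cap B_r(z')$, for $z$ and $z'$ not close.

Each has $O(d^{r-1/3})$ nodes. For the first two types this is Proposition 1(a). For a node $x$ in a set of the third type, take shortest paths to $x$ from $z$ and from $z'$. Let $y$ be the first node of the former that lies on the latter. Then $y$ lies on a path of length at most $k$ from $z$ to $z'$, so there are $L^{O(1)}$ choices for it. Also

$$k-2r<\mathrm{dist}(z,z')\le k-2\,\mathrm{dist}(y,x),$$

so $x\in B_{r-1}(y)$. This proves the size bound.

Suppose that $G$ has a $k$-clique $S_0$ with at least $(1+2\varepsilon)bd^r$ nodes. Let $S$ be a uniform random $s$-subset of $S_0$. By Proposition 1(c), the expected number of inner paths of $S$ is at most $s^3L^{O(1)}/d^r=o(sn^{-\gamma}/q)$. By Hoeffding's inequality, wop $|S\cap Y|\le s|Y|/|S_0|+L\sqrt s$ for every small set or ball $Y$.

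We can therefore fix a thin $S$ that has at most $sn^{-\Omega(1)}$ nodes in each small set, and at most $s/((1+\varepsilon)b)$ nodes in each ball of radius $r$.

Let $X$ consist of the nodes of $S$ that are within distance $r$ of a hub and lie in no small set defined by hubs. A pair with neither end within distance $r$ of a hub is not covered. Hence $|X|\ge(1-3\sqrt\xi)s$. Each $u\in X$ is within distance $r$ of exactly one hub, denoted $z(u)$.

Suppose that a hub $z$ covers $u,v\in X$. Both nodes are at distance at least $r$ from $z$. So both are within distance $k-r$ of $z$, and one of them, say $u$, is at distance exactly $r$. Then $z=z(u)$ and $v\in B_{k-r}(z(u))\cap B_r(z(v))$. Since $v$ lies in no small set defined by hubs, $z(u)$ and $z(v)$ are close.

Draw $b+1$ nodes independently and uniformly from $X$. For small $\xi$, each hub is assigned at most $|X|/((1+\varepsilon/2)b)$ nodes. So the $b+1$ hubs are distinct with probability at least $(\varepsilon/(2+\varepsilon))^4$. Some pair of the drawn nodes is uncovered with probability $O(\xi)+o(1)$. For small $\xi$, there are therefore $b+1$ distinct, pairwise close hubs. This contradicts the definition of $b$. □

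## 4. Comparison with the LP bounds for the 2-club problem

Let $Z(SP_{cut})$ be the LP bound of Carvalho and Almeida (2011). The result below holds whichever BBT, strengthened neighbourhood and roof inequalities their algorithm adds, even if it adds all of them.

**Proposition 7.** *Let $np^2=(c+o(1))\log n$ with $0<c<1$. Then whp*

$$Z(SP_{cut})\ge\frac{c}{2+3c}\,n\qquad\text{and}\qquad\omega_2(G)=n^{\max\{c,1/2\}+o(1)}.$$

*If $c<1/2$, then whp the largest star, the largest 2-club and the largest 2-clique all have $(1+o(1))np$ nodes.*

**Proof.** By Proposition 1(b), the expected number of cliques of size $j$ in $H$ is $O(n^jq^{j(j-1)/2})$. So whp every set of nodes at pairwise distance greater than 2 has at most $2/c+1$ members.

Each packing, neighbourhood, BBT, strengthened neighbourhood or roof inequality has right-hand side 1. Its positive coefficients equal 1, and they are supported on such a set together with at most two more nodes. Hence the vector with all coordinates $1/(2/c+3)$ is feasible.

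The other statements follow from Theorem 2 and the remark after it, because stars are 2-clubs and 2-clubs are 2-cliques. □

## 5. Conclusions

Under assumption (1), the packing constraints of a random graph have two thresholds. At $c=\lfloor k/2\rfloor/k$, the $k$-clique number changes from the size of a union of balls to the independence number of a binomial random graph. Above $c=1-1/k$, the packing graph itself is sandwiched between binomial random graphs, so results on monotone properties of $G(n,q)$ transfer to it, up to a factor $1\pm\varepsilon$ in the density. The two thresholds coincide only for $k=2$.

For large binomial instances with $0<c<1$, Proposition 7 confirms the suspicion of Carvalho and Almeida (2011) that their upper bound is far from the optimum. It also shows that the ordering they observed on graphs with at most 200 nodes is eventually reversed: the 2-clique number becomes the better bound, by a power of $n$.

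Three cases are not settled here. These are the leading constant of $\omega_k(G)$ at $c=\lfloor k/2\rfloor/k$, the existence of a sandwich at $c=1-1/k$, and the $k$-clique number for average degree $n^{o(1)}$.

## References

Balasundaram, B., Butenko, S., Trukhanov, S., 2005. Novel approaches for analyzing biological networks. Journal of Combinatorial Optimization 10, 23–39.

Balogh, J., Bohman, T., Mubayi, D., 2009. Erdős–Ko–Rado in random hypergraphs. Combinatorics, Probability and Computing 18, 629–646.

Bollobás, B., 1981. The diameter of random graphs. Transactions of the American Mathematical Society 267, 41–52.

Bourjolly, J.-M., Laporte, G., Pesant, G., 2000. Heuristics for finding k-clubs in an undirected graph. Computers & Operations Research 27, 559–569.

Carvalho, F.D., Almeida, M.T., 2011. Upper bounds and heuristics for the 2-club problem. European Journal of Operational Research 210, 489–494.

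Frieze, A.M., 1990. On the independence number of random graphs. Discrete Mathematics 81, 171–175.

Frieze, A., Kang, R.J., Raut, A., Sweering, M., Verbeek, H., 2026. Coloring powers of random graphs. arXiv:2604.14006.

Gauy, M.M., Hàn, H., Oliveira, I.C., 2017. Erdős–Ko–Rado for random hypergraphs: asymptotics and stability. Combinatorics, Probability and Computing 26. arXiv:1409.3634.

Hamm, A., Kahn, J., 2019. On Erdős–Ko–Rado for random hypergraphs I. Combinatorics, Probability and Computing 28. arXiv:1412.5085.

Janson, S., Łuczak, T., Ruciński, A., 2000. Random Graphs. John Wiley, New York.

Kim, J.H., Vu, V.H., 2004. Sandwiching random graphs: universality between random graph models. Advances in Mathematics 188, 444–469.

Luce, R.D., 1950. Connectivity and generalized cliques in sociometric group structure. Psychometrika 15, 169–190.

Mokken, R.J., 1979. Cliques, clubs and clans. Quality and Quantity 13, 161–173.

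Mossel, E., Niles-Weed, J., Sun, N., Zadik, I., 2022. A second moment proof of the spread lemma. arXiv:2209.11347.

Pineda-Villavicencio, G., Wood, D.R., 2015. The degree-diameter problem for sparse graph classes. Electronic Journal of Combinatorics 22. arXiv:1307.4456.

Prévost, A., Rodriguez, P.-F., Sousi, P., 2023. Phase transition for the late points of random walk. arXiv:2309.03192.

Strassen, V., 1965. The existence of probability measures with given marginals. Annals of Mathematical Statistics 36, 423–439.
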